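\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\SP}{{\sf SPoA}}
\newcommand{\FSP}{{\sf FSPoA}}

\title{Iterated-Logarithmic Inefficiency of Local Cost-Sharing Mechanisms, and the Price of Guaranteeing Stable Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of a sharing economy form groups of bounded size and divide the cost of each group by an agreed mechanism. For $n$ participants, monotone costs and capacity $K\le n$, Chau and Elbassioni showed that equal-split has a strong price of anarchy (SPoA) of $\ln K+O(1)$. This paper determines, to first order, how far the bound can be improved by budget balanced mechanisms that are local, meaning that the payments in a coalition depend only on the names of its members and the costs of its subsets. We construct such a mechanism with SPoA at most $\ln\log^* n+O(1)$ for every $K$, where $\log^*$ is the iterated logarithm. We show that the best possible SPoA is asymptotic to $\ln\min\{K,\log^* n\}$. A lottery version charges the equal split in expectation, and has expected SPoA at most $\ln\log^* K+O(1)$ for every $n$. These mechanisms need not admit a stable partition, but their bounds also cover stable fractional coalition structures, which always exist. In contrast, every local mechanism that always admits a stable partition has SPoA at least $\ln K-3\ln\ln K-O(1)$, even when $n=K$. The lower bounds use no complexity assumption.
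\end{abstract}

\section{Introduction}

Many services in the sharing economy leave it to their users to find partners. Travelers share a room, or commuters share a taxi, and each of them looks for the group in which he pays least. Chau and Elbassioni \cite{CE} modeled this process as a coalition formation game with at most $K$ participants per coalition. They measured its inefficiency by the {\em strong price of anarchy} (SPoA), which compares the costliest stable outcome with a social optimum. For equal-split they obtained the exact value $\cH_K\triangleq\sum_{j=1}^K\frac1j$, and none of the other mechanisms they analyzed improves on the order $\log K$.

This paper asks whether another way of dividing the bill can do substantially better. Two properties of equal-split are relevant:
\begin{enumerate}
\item {\bf Locality}: A coalition can compute its payments without knowing the costs of any coalition that involves outsiders. This is what makes the process decentralized, and we require it throughout.
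\item {\bf Guaranteed Existence}: Every instance has a stable partition into coalitions. Not all mechanisms in use have this property. Usage based cost-sharing, for example, does not \cite{CE}.
\end{enumerate}

\begin{table*}[!t]
\centering
\caption{Bounds on the best achievable SPoA, for $n\ge K$, large $K$ and $\kappa=\min\{K,\log^* n\}$.}
\label{tab}
\begin{tabular}{l|c|c}
\hline\hline
Budget balanced mechanisms & Lower bound & Upper bound\\
\hline
Local, existence not required & $\ln\kappa-O(\ln\ln\kappa)$ (Theorem~\ref{thm:tight}) & $\ln\kappa+O(1)$ (Theorem~\ref{thm:coded} and \cite{CE})\\
Lottery, existence not required & open & $\ln\log^*K+O(1)$ in expectation (Theorem~\ref{thm:lottery})\\
Local, existence guaranteed & $\ln K-3\ln\ln K-5$ (Theorem~\ref{thm:exist}) & $\cH_K$ \cite{CE}\\
\hline\hline
\end{tabular}
\end{table*}

We show that locality alone costs very little, unless the population is a tall exponential tower. A group can signal how it wants to be billed through the choice of whom to include, and a local mechanism can read the signal. Once existence is also required, logarithmic inefficiency is unavoidable with as few as $K$ participants.

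\subsection{Our Contributions}

We consider $n\ge K$ participants named $1,\ldots,n$, monotone costs and budget balanced mechanisms. Our results are listed below and in Table~\ref{tab}.
\begin{enumerate}
\item An explicit local mechanism with non-negative payments has SPoA at most $\ln\log^*n+O(1)$, whatever the capacity. The bound is below $11$ for all $n\le2^{65536}$. A stable partition may not exist, but the bound holds for all stable fractional coalition structures, and every instance has one.
\item The better of this mechanism and equal-split is optimal to first order. The least SPoA of a local mechanism is $(1+o(1))\ln\kappa$ as $\kappa=\min\{K,\log^*n\}$ grows.
\item If names are replaced by lottery tickets, each participant pays the equal split of any given coalition in expectation. The expected SPoA is then at most $\ln\log^*K+O(1)$ for every $n$, with the same qualification about existence.
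\item A local mechanism that guarantees existence has SPoA at least $(1-o(1))\ln K$ for every $n\ge K$. The proof extends to lotteries and to approximate stability.
\end{enumerate}

Our mechanisms mark the limit of what is possible, and are not proposed for practice. Their realized payments are very unequal, and their bounds improve on $\cH_K$ only for large $K$.

\section{Related Work}

The closest lower bound is due to Chau, Elbassioni and Zhou \cite[Theorem~3]{CEZ}. It states that, unless ${\rm P}={\rm NP}$, a mechanism for which a stable coalition structure can be found in polynomial time has SPoA $\Omega(\log K)$. Theorem~\ref{thm:exist} assumes locality and existence in place of efficient computation. It is unconditional and has the optimal leading constant. Theorem~\ref{thm:coded} shows that the existence assumption cannot be dropped from it.

In network cost-sharing, the design of optimal protocols was initiated by Chen, Roughgarden and Valiant \cite{CRV}; see also \cite{GMW,KS,CS}. That literature concerns Nash equilibria, and it usually requires that a protocol guarantee their existence. Here we study group deviations, and we measure what the requirement costs.

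Several of our tools are borrowed. The signal is read with the coloring of Cole and Vishkin \cite{CV}, which is a coloring of shift graphs. Pudl\'ak and R\"odl \cite{PR} used such colorings to extract random bits from a subset of an unknown set, a problem posed by Cohen and Shinkar \cite{CoS}. We use them to write a prescribed message. Ramsey's theorem is a standard way to neutralize names in distributed computing \cite{NS,GHS}, and Ramsey arguments were applied to cost-sharing in \cite{CS}. The proof of Theorem~\ref{thm:exist} combines random set systems, as in lower bounds for set cover \cite{Feige,Nisan}, with the union bound behind Occam's razor \cite{BEHW}. The existence of stable fractional structures comes from Scarf's lemma \cite{Scarf,AF}.

\section{Model}

\subsection{Problem Formulation}

We use the model of \cite{CE}. The participants are $[n]\triangleq\{1,\ldots,n\}$, and $2\le K\le n$. A {\em coalition} is a non-empty set of at most $K$ participants. A {\em coalition structure} $\cP$ is a partition of $[n]$ into coalitions. An {\em instance} is a cost function $c(\cdot)$ such that:
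\begin{enumerate}
\item[(C1)] $c(\varnothing)=0$, and $c(G)>0$ otherwise;
\item[(C2)] $c(H)\le c(G)$ whenever $H\subseteq G$.
\end{enumerate}
We write $c(\cP)\triangleq\sum_{G\in\cP}c(G)$, and let $\cP^*$ be a coalition structure of least cost. The number of times that $\log_2$ must be applied to $n$ to reach a value at most $1$ is denoted by $\log^*n$. All constants hidden by $O(\cdot)$ are absolute.

\subsection{Cost-Sharing Mechanisms}

A mechanism charges $p_i(G)$ to each member $i$ of a coalition $G$. Every mechanism in this paper is {\em budget balanced}: $\sum_{i\in G}p_i(G)=c(G)$. We consider two classes.
\begin{enumerate}
\item {\bf Local Mechanisms}: For given $n$ and $K$, the payments in $G$ are a function of the set of names $G$ and of the costs $(c(H))_{H\subseteq G}$. The function is arbitrary, and payments may be negative. Equal-split, proportional-split and the bargaining solutions of \cite{CE} are local.
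\item {\bf Lottery Mechanisms}: A local mechanism is drawn from a distribution that does not depend on the instance. It is announced before coalitions form.
\end{enumerate}

\subsection{Stable Coalition and Strong Price of Anarchy}

A coalition $H$ {\em blocks} a vector $(y_i)$ if $p_i(H)<y_i$ for all $i\in H$. A coalition structure is {\em stable} if no coalition blocks its vector of payments. For $\beta\ge1$, we define {\em $\beta$-blocking} and {\em $\beta$-stability} in the same way, with the inequality $\beta p_i(H)<y_i$. The strong price of anarchy $\SP_{n,K}$ is the supremum of $c(\hat\cP)/c(\cP^*)$ over all instances and all their stable coalition structures $\hat\cP$.

This ratio says nothing about an instance without a stable coalition structure. We therefore prove our upper bounds for a wider class of outcomes, in which a participant may spread his demand over several coalitions. A {\em fractional coalition structure} gives each coalition a weight $x_G\ge0$, with $\sum_{G\ni i}x_G=1$ for all $i$. Its cost is $c(x)\triangleq\sum_Gx_Gc(G)$. It is {\em stable} if no coalition blocks the vector
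\begin{equation}\label{eq:y}
y_i\triangleq\max\{p_i(G): i\in G,\ x_G>0\}.
\end{equation}
Let $\FSP_{n,K}$ be the supremum of $c(x)/c(\cP^*)$ over all instances and stable $x$. For weights in $\{0,1\}$ the two notions of stability agree, so $\SP_{n,K}\le\FSP_{n,K}$.

\section{Preliminary Results}

The first lemma shows that a bound on $\FSP_{n,K}$ has content in every instance.

\begin{lemma}\label{lem:frac}
Under any mechanism, every instance has a stable fractional coalition structure. Every fractional coalition structure $x$ satisfies $c(x)\le\sum_iy_i$, with $y$ as in Eqn.~\eqref{eq:y}.
\end{lemma}
\begin{proof}
Aharoni and Fleiner \cite{AF} proved the following. Suppose that each vertex of a finite hypergraph linearly orders the edges containing it. Then there are non-negative edge weights, of total at most $1$ at each vertex, such that every edge $H$ has a vertex $i$ at which the edges that $i$ ranks at least as high as $H$ have total weight $1$.

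Take the coalitions as edges, with lower payments ranked higher and ties broken arbitrarily. The case $H=\{i\}$ gives $\sum_{G\ni i}x_G=1$. For general $H$, the vertex $i$ satisfies $y_i\le p_i(H)$, so $H$ does not block.

Finally, $c(x)=\sum_i\sum_{G\ni i}x_Gp_i(G)\le\sum_iy_i$ by budget balance.
\end{proof}

Both lower bounds use instances of one form. Let $V\subseteq[n]$. Let $\cF$ be a family of coalitions in $V$ that contains all singletons of $V$ and is closed under taking non-empty subsets. Given $\beta\ge1$, the {\em unit instance} of $\cF$ assigns to each non-empty $G$ the cost
\begin{equation}
c(G)\triangleq\begin{cases}
1,&\text{if }G\in\cF,\\
1/n,&\text{if }G=\{j\}\text{ with }j\notin V,\\
2\beta K,&\text{otherwise.}
\end{cases}
\end{equation}
It satisfies (C1) and (C2). For a local mechanism, let $\pi_i(G)$ be the payment of $i$ in $G$ when all non-empty subsets of $G$ cost $1$. By locality, $p_i(G)=\pi_i(G)$ in every unit instance with $G\in\cF$.

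\begin{lemma}\label{lem:unit}
In a unit instance, a coalition structure is $\beta$-stable if and only if it consists of members of $\cF$ and of singletons outside $V$, and no member of $\cF$ is $\beta$-blocking.
\end{lemma}
\begin{proof}
A coalition of cost $2\beta K$ has a member who pays at least $2\beta$. If the coalition is used, this member is $\beta$-blocking alone. Hence the conditions are necessary.

If they hold, every participant pays at most $\beta$, because no singleton in $V$ is $\beta$-blocking. So no coalition of cost $2\beta K$ is $\beta$-blocking. Neither is a singleton outside $V$, since it is already in use.
\end{proof}

\section{Coded Cost-Sharing Mechanism}

A group whose members overpay in total could always block, if it were free to choose its own split. A mechanism allows only one split per coalition. However, the group has many subsets, and we let the choice of subset specify the split. The following lemma writes one bit with any small supply of names.

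\begin{lemma}\label{lem:bit}
There are an integer $b=\log^*n+O(1)$ and a map ${\sf bit}$ from the $b$-subsets of $[n]$ to $\{0,1\}$, such that every set of $b+5$ names has $b$-subsets with both values.
\end{lemma}
\begin{proof}
Following \cite{CV}, we construct maps $\chi_s$ from increasing $s$-tuples to $\{0,\ldots,m_s-1\}$ such that
\begin{equation}\label{eq:shift}
\chi_s(v_1,\ldots,v_s)\ne\chi_s(v_2,\ldots,v_{s+1})
\end{equation}
whenever $v_1<\cdots<v_{s+1}$. Start with $\chi_1(v)=v-1$ and $m_1=n$. Given $\chi_s$, let $j\ge0$ be the lowest binary position at which the two sides of \eqref{eq:shift} differ, and let $d$ be the digit of the left side there. Set $\chi_{s+1}(v_1,\ldots,v_{s+1})=2j+d$.

If $\chi_{s+1}(v_2,\ldots,v_{s+2})$ had the same value, the right side of \eqref{eq:shift} would also have digit $d$ at position $j$. So \eqref{eq:shift} holds for $s+1$, with $m_{s+1}=2\lceil\log_2m_s\rceil$. This recurrence reaches $m_s\le6$ for some $s=\log^*n+O(1)$.

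Put $b=s+1$. Let ${\sf bit}(\{v_1,\ldots,v_b\})$ be $1$ if the left side of \eqref{eq:shift} is the smaller, and $0$ otherwise. A sorted list of $b+5$ names has seven windows of $s$ consecutive names. Adjacent windows have different colors, and seven colors from a set of six cannot form a strictly monotone sequence. So both an ascent and a descent occur.
\end{proof}

The {\em coded mechanism} $p^{\rm cd}$ treats a coalition $H$ of size $t(2b+1)$, with $t$ an integer, as follows.
\begin{enumerate}
\item The {\em payers} are the $t$ members with the largest names if $t$ is even, and the $t$ members with the smallest names if $t$ is odd. The other $2tb$ members are {\em carriers}.
\item The carriers are cut, in order of name, into $2t$ blocks of size $b$. Applying ${\sf bit}$ to the blocks gives a string of $2t$ bits.
\item Suppose the string is $1^{d_1}0\,1^{d_2}0\cdots1^{d_t}0$ for integers $d_j\ge0$, which then sum to $t$. The $j$-th payer in order of name pays $\frac{d_j}{t}c(H)$, and the carriers pay nothing.
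\end{enumerate}
If the string has another form, or if $2b+1$ does not divide $|H|$, the cost is split equally. The mechanism is local and budget balanced, and its payments are non-negative.

\begin{theorem}\label{thm:coded}
For coded cost-sharing and all $n\ge K\ge2$,
$$
\SP_{n,K}\le\FSP_{n,K}\le\ln(b+5)+8,
$$
which is $\ln\log^*n+O(1)$.
\end{theorem}
\begin{proof}
Let $x$ be stable, and let $y$ be given by Eqn.~\eqref{eq:y}. Then $y\ge0$, and no coalition blocks $y$. By Lemma~\ref{lem:frac} and Lemma~\ref{lem:key} below,
$$
c(x)\le\sum_{G\in\cP^*}\sum_{i\in G}y_i\le\big(\ln(b+5)+8\big)\,c(\cP^*).\qedhere
$$
\end{proof}

For $n=2^{65536}$, the values $m_2,\ldots,m_6$ are $2^{17},34,12,8,6$. So $b\le7$ suffices for all $n$ up to this size, and the bound is less than $11$.

\begin{lemma}\label{lem:key}
Let $G$ be a coalition, and let $(y_i)_{i\in G}$ be a non-negative vector that no subset of $G$ blocks under $p^{\rm cd}$. Then
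$$
\sum_{i\in G}y_i\le\big(\ln(b+5)+8\big)\,c(G).
$$
\end{lemma}
\begin{proof}
Scale so that $c(G)=1$. Then $c(H)\le1$ for all $H\subseteq G$. Let $G^+=\{i\in G:y_i>0\}$ and $k=|G^+|$. We may assume $k\ge1$. Sort the values on $G^+$ as $y_{(1)}\ge\cdots\ge y_{(k)}$.

If $2b+1$ does not divide $h$, then the $h$ members with the largest values would split equally. They do not block, so $y_{(h)}\le1/h$. This applies to $h=1$, and to at least one of any two consecutive sizes. Hence
\begin{equation}\label{eq:harm}
y_{(1)}\le1,\qquad y_{(j)}\le\frac1{j-1}\quad(j\ge2).
\end{equation}
Let $u=\lfloor k/(4(b+5))\rfloor$. If $u\le1$, then $k<8(b+5)$, and \eqref{eq:harm} bounds the sum by $2+\ln k$, which suffices. Assume from now on that $u\ge2$.

Divide $G^+$ by name into a lower and an upper half, each of size at least $\lfloor k/2\rfloor\ge2u(b+5)$. Fix one half. Choose $t\in\{u-1,u\}$ to be even if it is the upper half, and odd if it is the lower half. Let $R$ consist of the $t$ members of this half with the largest values. We claim that $\sum_{i\in R}y_i<2$.

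Suppose not. The non-negative integers $\lceil ty_i\rceil-1$, for $i\in R$, then sum to at least $2t-t=t$. So there are integers $d_i\ge0$ with $\sum_{i\in R}d_i=t$ and $d_i/t<y_i$. List them in order of name, and form the corresponding string of $2t$ bits.

In the other half, take $2t$ consecutive disjoint runs of $b+5$ members. By Lemma~\ref{lem:bit}, we can select $b$ members from the $j$-th run whose bit is the $j$-th bit of the string. Let $H$ consist of $R$ and the selected members. By the parity of $t$, the payers of $H$ are exactly $R$. Each $i\in R$ pays at most $d_i/t<y_i$, and each carrier $i$ pays $0<y_i$. So $H$ blocks, a contradiction.

The claim holds for both halves, and $t\ge u-1$. Therefore $\sum_{j<u}y_{(j)}<4$. Also, $k<4(b+5)(u+1)\le12(b+5)(u-1)$. By \eqref{eq:harm},
\begin{align*}
\sum_{j=1}^ky_{(j)}&<4+\sum_{j=u-1}^{k-1}\frac1j\le5+\ln\frac{k}{u-1}\\
&<5+\ln12+\ln(b+5)<8+\ln(b+5).\qedhere
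\end{align*}
\end{proof}

\subsection{Tight Example}

No local mechanism avoids the dependence on $\log^*n$.

\begin{theorem}\label{thm:tight}
Let $\kappa=\min\{K,\log^*n\}\ge3$. Every local mechanism has
$$
\SP_{n,K}\ge\ln\kappa-O(\ln\ln\kappa).
$$
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{corollary}
The infimum of $\SP_{n,K}$ over local mechanisms is $(1+o(1))\ln\kappa$ as $\kappa\to\infty$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:tight} gives the lower bound. For the upper bound, use equal-split \cite[Theorem~2]{CE} if $K\le\log^*n$, and Theorem~\ref{thm:coded} otherwise.
\end{proof}

\subsection{Lottery Based Cost-Sharing Mechanism}

The coded mechanism discriminates by name, and its bound depends on $n$. A lottery removes both features. Each participant draws a ticket from $[K^3]$, uniformly and independently. A coalition whose tickets are distinct applies the coded mechanism for the name set $[K^3]$, using tickets as names. Any other coalition splits equally.

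\begin{theorem}\label{thm:lottery}
Under this lottery mechanism, $\mathbb E[p_i(G)]=c(G)/|G|$ for every coalition $G$ and $i\in G$. For every $n$ and every instance,
$$
\mathbb E\Big[\sup_{x\ {\rm stable}}c(x)\Big]\le\big(\ln\log^*K+O(1)\big)\,c(\cP^*),
$$
where the supremum is over the fractional coalition structures that are stable after the draw.
\end{theorem}
\begin{proof}
Permuting the tickets within $G$ permutes the payments in the same way. So all members have the same expected payment, and budget balance gives its value.

Now $b=\log^*(K^3)+O(1)=\log^*K+O(1)$. Fix $G\in\cP^*$. If its tickets are distinct, Lemma~\ref{lem:key} bounds $\sum_{i\in G}y_i$ for all stable $x$ at once, since its proof involves only subsets of $G$. Otherwise we use $y_i\le c(\{i\})\le c(G)$, which gives $\sum_{i\in G}y_i\le Kc(G)$. The second case has probability at most $\binom K2/K^3\le\frac1{2K}$. Summing over $G\in\cP^*$ and applying Lemma~\ref{lem:frac} gives the factor $\ln(b+5)+8.5$.
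\end{proof}

\section{Existence of Stable Coalition Structures}

We now show that the preceding bounds cannot be combined with guaranteed existence. There are few partitions of $K$ participants. Hence a partition that withstands many random groups will probably withstand a few more, even if the new groups form a much cheaper partition.

\begin{theorem}\label{thm:exist}
Let $K$ exceed a suitable absolute constant, and let $n\ge K$. A local mechanism under which every instance has a stable coalition structure satisfies
$$
\SP_{n,K}\ge\ln K-3\ln\ln K-5.
$$
More generally, let $\beta\ge1$, and consider a lottery mechanism under which each instance has a $\beta$-stable coalition structure with probability at least $\rho$. Then there is an instance in which, with probability at least $\rho-3/K$, some $\beta$-stable coalition structure costs at least $(\ln K-3\ln\ln K-5)\,c(\cP^*)$.
\end{theorem}
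\begin{proof}
The first statement is the deterministic case of the second, with $\beta=\rho=1$. Put $V=[K]$, $L=\ln K$, $M=K^4$ and
$$
r=\lceil L\rceil+1,\quad a=L-3\ln L-3,\quad t=\lfloor(r-1)a\rfloor.
$$
A {\em random set} contains each element of $V$ independently with probability $1/r$. Draw independent random sets $S_1,\ldots,S_M$. Let $\cF$ consist of their non-empty subsets and the singletons of $V$.

Next, put each element of $V$ into one of $r$ classes $Q_1,\ldots,Q_r$, uniformly and independently. Each $Q_j$ is distributed as a random set. Let $\cF'$ be $\cF$ together with the non-empty subsets of the classes. The mechanism, the sets and the classes are drawn independently of each other.

{\em Step 1: Partitions within $\cF$ are costly.} The probability that some element lies in no $S_j$ is at most $Ke^{-M/r}$. Since $1-\frac1r\ge e^{-1/(r-1)}$, any $t$ given sets $S_j$ cover $V$ with probability
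$$
\big(1-(1-\tfrac1r)^t\big)^K\le\exp(-Ke^{-a})\le\exp(-20L^3).
$$
There are at most $M^t\le\exp(8L^3)$ choices of $t$ sets. So, except with probability $1/K$, every member of $\cF$ lies in some $S_j$, and no $t$ of these sets cover $V$. Every partition of $V$ into members of $\cF$ then has at least $t+1$ parts.

{\em Step 2: Stability carries over to a new random set.} Condition on the mechanism. Any partition $\cP$ of $V$ determines a vector $y^{\cP}$, where $y^{\cP}_i=\pi_i(G)$ for $i\in G\in\cP$. Say that a set $S$ {\em objects} to $\cP$ if some non-empty $H\subseteq S$ has $\beta\pi_i(H)<y_i^{\cP}$ for all $i\in H$. This relation does not depend on $\cF$.

Call $\cP$ {\em fragile} if a random set objects to it with probability greater than $\frac1{rK}$. There are at most $K^K$ partitions. So the probability that some fragile partition meets no objection from $S_1,\ldots,S_M$ is at most
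$$
K^K\exp\Big(-\frac{M}{rK}\Big)\le\frac1K.
$$

{\em Step 3: Adding a cheap partition.} With probability at least $\rho$, the unit instance of $\cF$ has a $\beta$-stable coalition structure. Select one without looking at the classes, and let $\cP$ be its restriction to $V$. By Lemma~\ref{lem:unit}, $\cP\subseteq\cF$ and no $S_j$ objects to $\cP$. Outside the exceptional events of Steps 1 and 2, $\cP$ has at least $t+1$ parts and is not fragile.

In that case, the probability that some class objects to $\cP$ is at most $r\cdot\frac1{rK}=\frac1K$. If none does, the same structure is $\beta$-stable in the unit instance of $\cF'$, again by Lemma~\ref{lem:unit}. In that instance, the non-empty classes and the singletons outside $V$ cost at most $r+1$ in total. The ratio is therefore at least
$$
\frac{t+1}{r+1}\ge\frac{r-1}{r+1}\,a\ge a-2.
$$
This outcome has overall probability at least $\rho-3/K$. Since $\cF'$ is independent of the mechanism, averaging gives a fixed $\cF'$ whose unit instance has the required property.
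\end{proof}

Equal-split always admits a stable coalition structure \cite{CE}. It is thus optimal to first order among local mechanisms with this guarantee, for every $n\ge K$. Theorems~\ref{thm:coded} and~\ref{thm:exist} also imply that, for large $n=K$, the coded mechanism has instances with no stable partition.

\section{Conclusion}

This paper separates two sources of inefficiency in decentralized cost-sharing with monotone costs and balanced budgets. Locality alone forces an SPoA of $(1+o(1))\ln\min\{K,\log^*n\}$, and this is attainable. If every instance must also have a stable partition, the optimal value becomes $(1+o(1))\ln K$. At $n=K$, the guarantee of existence therefore raises the optimum from order $\log\log^*K$ to order $\log K$.

Some questions remain. Our bounds leave additive gaps of order $\ln\ln\kappa$ and $\ln\ln K$, respectively. We have not shown that Theorem~\ref{thm:lottery} is tight, and a lottery might achieve a constant.

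\section*{Appendix}
\setcounter{subsection}{0}

We prove Theorem~\ref{thm:tight}. Fix a local mechanism and take $\beta=1$. Let $k\le K$ be an integer larger than a suitable absolute constant. We construct an instance with ratio at least $\ln k-2\ln\ln k-6$, provided that $\log^*n\ge Ck$ for an absolute constant $C\ge1$.

\subsection{Reducing Names to Roles}

Consider triples $(G,H,i)$ with $|G|,|H|\le k$ and $i\in G\cap H$. Two triples have the same {\em order pattern} if an increasing bijection between the respective sets $G\cup H$ carries one to the other.

\begin{lemma}\label{lem:ramsey}
If $\log^*n\ge Ck$, there is a set $U\subseteq[n]$ of size $k^{6k}$ within which the truth of $\pi_i(H)<\pi_i(G)$ depends only on the order pattern of $(G,H,i)$.
\end{lemma}
\begin{proof}
Identify each $2k$-subset of $[n]$ with $[2k]$ in increasing order. Color it by the list of triples in it that satisfy the inequality. There are at most $q=2^{2k\cdot16^k}$ colors.

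By the Erd\H{o}s--Rado bound \cite{ER}, every $q$-coloring of the $d$-subsets of $[n]$ has a monochromatic set of size $Z$, once $\log^*n$ exceeds an absolute constant times $d+\log^*(qZ)$. For $d=2k$ and $Z=k^{6k}+2k$, this threshold is $O(k)$.

Let $U$ be the monochromatic set without its $2k$ largest elements. For any triple in $U$, the removed elements extend $G\cup H$ to a $2k$-set in which $G\cup H$ comes first. The common color then decides the inequality from the order pattern.
\end{proof}

Call a size $m\le k$ {\em cohesive} if an $m$-set $G\subseteq U$ has no non-empty subset $H$ with $\pi_i(H)<\pi_i(G)$ for all $i\in H$. By Lemma~\ref{lem:ramsey}, the choice of $G$ does not matter. The size $1$ is cohesive.

A {\em type} is a pair $\tau=(m,\sigma)$ of a cohesive size $m$ and a {\em scale} $\sigma\in[k]$. Its {\em roles} are the triples $e=(m,\sigma,r)$ with {\em rank} $r\in[m]$. We write $\tau(e)$ for the type of $e$.

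Relabel $U$ in increasing order by consecutive integers that include $-k^{k+1},\ldots,k^{k+1}$. Represent the role $e=(m,\sigma,r)$ by the coalition
$$
R_e\triangleq\{(j-r)k^\sigma:j\in[m]\},
$$
in which $0$ is the $r$-th smallest member. List all roles by non-increasing $\pi_0(R_e)$, breaking ties arbitrarily. Write $e\prec f$ if $e$ comes before $f$.

For $i\in G\cap H$, say that $G$ is {\em inside} $H$ at $i$ if no member of $H$ other than $i$ lies in $[\min G,\max G]$.

\begin{lemma}\label{lem:roles}
Let $G,H\subseteq U$ have cohesive sizes $m,h$, and let $i$ have rank $r$ in $G$ and rank $r'$ in $H$. Let $\sigma,\sigma'$ be scales. Suppose that either $\sigma<\sigma'$ and $G$ is inside $H$ at $i$, or $\sigma>\sigma'$ and $H$ is inside $G$ at $i$. Then
$$
\pi_i(H)<\pi_i(G)\ \Rightarrow\ (m,\sigma,r)\prec(h,\sigma',r').
$$
\end{lemma}
\begin{proof}
Call the two roles $e$ and $f$. When one set is inside the other at $i$, the order pattern is determined by the two sizes and the two ranks of $i$. A representative of smaller scale is inside one of larger scale at $0$, since $(k-1)k^j<k^{j+1}$. So $(G,H,i)$ and $(R_e,R_f,0)$ have the same order pattern. Lemma~\ref{lem:ramsey} gives $\pi_0(R_f)<\pi_0(R_e)$, and hence $e\prec f$.
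\end{proof}

\subsection{Choosing the Mix of Coalitions}

Set $\theta=(\ln k)^2$, $\lambda=\theta+4\ln k$ and $T=\ln k-2\ln\ln k-4$. Define
$$
\phi(z)\triangleq\min\{\lambda,\ \ln(1+\theta/z)\},\qquad\phi(0)\triangleq\lambda.
$$
This function is positive, continuous and non-increasing on $[0,\infty)$. Since $\ln(1+u)\ge\frac u{1+u}$, we have $\phi(z)\ge\frac\theta{z+\theta}$. Using $T\le\ln k$, we obtain
\begin{equation}\label{eq:int}
\int_0^k\phi(z)\,{\rm d}z\ge\theta\ln\frac k\theta=\theta(T+4)\ge\lambda T.
\end{equation}
For weights $w_\tau\ge0$ on the types, let
$$
N_e\triangleq\sum_{f\prec e}w_{\tau(f)},\qquad N\triangleq\sum_fw_{\tau(f)},
$$
where both sums run over roles $f$. Let $D_\tau\triangleq\sum_{e:\tau(e)=\tau}\phi(N_e)$.

\begin{lemma}\label{lem:fix}
There are weights with $\sum_\tau w_\tau=T$ and $N\le k$, such that $D_\tau\ge\lambda$ for every type $\tau$.
\end{lemma}
\begin{proof}
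Each $D_\tau$ is continuous on the simplex $\sum_\tau w_\tau=T$. Map $w$ to the face spanned by the types that minimize $D_\tau(w)$. Kakutani's fixed point theorem gives a point $w$ whose positive coordinates all belong to minimizing types. Let $\mu$ be the minimum at this point.

A type of size $1$ has a single role, so $\mu\le\lambda$. The first role $e$ with $w_{\tau(e)}>0$ has $N_e=0$, so $\mu=D_{\tau(e)}\ge\lambda$. Thus $\mu=\lambda$, and
$$
\lambda T=\sum_\tau w_\tau D_\tau=\sum_ew_{\tau(e)}\phi(N_e)\ge\int_0^N\phi(z)\,{\rm d}z.
$$
The inequality holds because the intervals $[N_e,N_e+w_{\tau(e)}]$ tile $[0,N]$ and $\phi$ is non-increasing. Since $\phi>0$, Eqn.~\eqref{eq:int} gives $N\le k$.
\end{proof}

Fix these weights, and choose a scale $\sigma^*$ whose types have total weight at most $T/k$. For each type $\tau=(m,\sigma)$ with $\sigma\ne\sigma^*$, create $\lfloor k^4w_\tau\rfloor$ {\em tables}. Each has $m$ {\em seats}, one for each role of $\tau$. There are at most $k^2$ types, so the number $J$ of tables satisfies
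\begin{equation}\label{eq:J}
J\ge k^4T(1-\tfrac1k)-k^2\ge k^4(T-1).
\end{equation}
Let $\Omega$ be the set of all seats, $\nu=|\Omega|/k^4$ and $\ell=\lceil\nu\rceil$. Then $1\le\nu\le N\le k$, and so $\ell\le k$.

A word $\omega\in\Omega^\ell$ is {\em bad} if there are a cohesive size $h$ and positions $j_1<\cdots<j_h$ such that, for every $r\in[h]$, the role of $\omega_{j_r}$ precedes $(h,\sigma^*,r)$. Other words are {\em good}.

\begin{lemma}\label{lem:bad}
At most a fraction $k^{-2}$ of the words are bad.
\end{lemma}
\begin{proof}
Fix $h$, and write $e_r=(h,\sigma^*,r)$. The role of a uniformly random seat precedes $e_r$ with probability $q_r\le N_{e_r}/\nu$. If some $q_r$ is zero, no word is bad on account of $h$.

Otherwise, scan an infinite random word and choose each of $j_1,\ldots,j_h$ as early as possible. The waiting times $X_r$ are independent geometric variables with parameters $q_r$. Suitable positions exist among the first $\ell$ letters exactly when $\sum_rX_r\le\ell$. With $u=\theta/\nu$,
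$$
\mathbb E\big[(1+u)^{-X_r}\big]=\frac{q_r}{q_r+u}\le\frac1{1+\theta/N_{e_r}}\le e^{-\phi(N_{e_r})}.
$$
Also, $(1+u)^\ell\le(1+u)^{\nu+1}\le(1+\theta)e^\theta$. By Markov's inequality and Lemma~\ref{lem:fix},
$$
\Pr\Big[\sum_rX_r\le\ell\Big]\le(1+\theta)e^{\theta-\lambda}\le k^{-3}.
$$
There are at most $k$ choices of $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

{\em Participants.} Let $V=\Omega^\ell\times[\ell]$. The {\em row} of a word $\omega$ is $\{(\omega,j):j\in[\ell]\}$. The {\em column} of $(\omega,j)$ consists of all $(\omega',j)$ such that $\omega'$ agrees with $\omega$ outside position $j$, and $\omega'_j$ is at the same table as $\omega_j$. The rows partition $V$, and so do the columns. All have size at most $k$.

{\em Names.} Call a seat {\em coarse} if its scale exceeds $\sigma^*$, and {\em fine} otherwise. Obtain $\omega^{\rm c}$ from $\omega$ by replacing each fine seat with a blank. Obtain $\omega^{\rm f}$ by replacing each coarse seat with a blank. Order the seats and the blank linearly, with the seats of each table in order of rank. Sort $V$ lexicographically by the key $(\omega^{\rm c},j,\omega^{\rm f})$, which determines $(\omega,j)$. Since $|V|\le k\cdot k^{5k}\le|U|$, we can assign names from $U$ in this order.

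Let $i=(\omega,j)$, let $G$ be its column, and let $H$ be a subset of its row that contains $i$. The naming has three properties.
\begin{enumerate}
\item A row is sorted by position $j$. The keys in $G$ differ in only one letter, so the rank of $i$ in $G$ is the rank of the seat $\omega_j$.
\item If $\omega_j$ is fine, all keys in $G$ begin with $(\omega^{\rm c},j)$, and no key in $H\setminus\{i\}$ does. So $G$ is inside $H$ at $i$.
\item If $\omega_j$ is coarse, all keys in $H$ begin with $\omega^{\rm c}$, and no key in $G\setminus\{i\}$ does. So $H$ is inside $G$ at $i$.
\end{enumerate}

{\em Stability.} Let $\cF$ consist of the non-empty subsets of the columns and of the rows of good words. In its unit instance, let $\hat\cP$ consist of the columns and the singletons outside $V$.

Suppose that $\hat\cP$ is not stable. By Lemma~\ref{lem:unit}, some $H\in\cF$ blocks, and we take $H$ minimal under inclusion. Its size $h$ is cohesive, because a subset whose members all pay less than in $H$ would be a smaller blocking coalition.

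Columns have cohesive sizes, so $H$ does not lie in a column. Hence $H=\{(\omega,j_1),\ldots,(\omega,j_h)\}$ for a good word $\omega$ and $j_1<\cdots<j_h$. Each member pays less in $H$ than in its column. By the three properties and Lemma~\ref{lem:roles}, the role of $\omega_{j_r}$ precedes $(h,\sigma^*,r)$ for every $r$. Then $\omega$ is bad, a contradiction.

{\em Cost.} By Eqn.~\eqref{eq:J}, the number of columns is
$$
\ell\,|\Omega|^{\ell-1}J=|\Omega|^\ell\cdot\frac\ell\nu\cdot\frac J{k^4}\ge(T-1)|\Omega|^\ell.
$$
For comparison, use the rows of good words and leave everyone else alone. By Lemma~\ref{lem:bad} and $|\Omega|\ge k$,
$$
c(\cP^*)\le|\Omega|^\ell+k\cdot k^{-2}|\Omega|^\ell+1\le(1+\tfrac2k)|\Omega|^\ell.
$$
Therefore,
$$
\SP_{n,K}\ge\frac{T-1}{1+2/k}\ge\ln k-2\ln\ln k-6.
$$

Finally, take $k=\min\{K,\lfloor(\log^*n)/C\rfloor\}$, so that $\kappa/C-1\le k\le\kappa$. This proves the theorem when $\kappa$ exceeds an absolute constant. For the remaining values of $\kappa$, it suffices that $\SP_{n,K}\ge1$. This holds because the unit instance of the family of singletons has a stable coalition structure, by Lemma~\ref{lem:unit}. \hfill$\square$

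\end{document}
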